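# The Asymptotically Best Thresholding for LP Decoding of Large-Degree LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary low-density parity-check code is used on the Gaussian channel, and a map is applied to each normalized log-likelihood ratio before linear programming decoding. Feldman, Koetter and Vontobel showed that truncation can turn a zero error exponent into a positive one. Which map gives the largest exponent? We answer this to first order for random $(d,k)$-regular codes of large degree. The block length tends to infinity first. Then $k\to\infty$ with $d<k$, $d/\ln k\to\infty$, and noise level $\sigma\sqrt{2\ln k}\to u<1$.

In this limit we determine the exponent of every bounded, odd, nondecreasing map that is continuous at $1-u$. The largest value is $2(1-u)/(k\sigma^2)$, and truncation at $1-u$ attains it. No reweighting computed from the received magnitudes does better, on any $(d,k)$-regular graph. The single map $\operatorname{sgn}(\lambda)\sqrt{te^{t}}$, with $t=\min(|\lambda|,1)$, attains the optimum for all $u$ at once. Among bounded, odd, nondecreasing maps, this property determines it on $[-1,1]$ up to scale. Its gain over hard decisions reaches 6 dB at high SNR, against the classical 3 dB of maximum-likelihood decoding.

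## I. Introduction

A maximum-likelihood (ML) decoder should be given the true log-likelihood ratios (LLRs). The linear programming (LP) decoder [2] of a low-density parity-check (LDPC) code can do better with distorted ones. On the Gaussian channel, the canonical completion [3] forces its error exponent to be zero for regular codes. Feldman, Koetter and Vontobel [1] proved that one-bit quantization, or truncation at any finite level, makes the exponent positive for suitable expander codes at high SNR.

We work in their setting.

- The code has length $n$ and a $(d,k)$-regular Tanner graph, with variable degree $d$ and check degree $k$, where $3\le d<k$.
- Bits are sent as $\pm1$ in Gaussian noise of variance $\sigma^2$. The normalized LLR $\lambda_i$ is the channel output, and the true LLR is $2\lambda_i/\sigma^2$.
- The LP decoder receives $\lambda_i'=\mu(\lambda_i)$. We call $\mu$ *admissible* if it is odd, nondecreasing, bounded and not identically zero. Examples are the hard decision $\operatorname{sgn}(\lambda)$ and the truncation $\mu_{\mathrm T,W}(\lambda)=\operatorname{sgn}(\lambda)\min(|\lambda|,W)$.
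- For a family of graphs with fixed degrees and block error probability $P(n)$, the lower and upper limits of $-\frac1n\ln P(n)$ are denoted by $\underline E$ and $\overline E$. A subscript indicates the map.

The result of [1] puts all truncations and the hard decision on the same footing, since each has some positive exponent. It does not say where to truncate, what quantizing costs, or whether another shape would be better. To compare maps one needs upper and lower bounds on the exponent with the same leading constant.

We obtain such bounds for large degrees. Let $k\to\infty$ with $d/\ln k\to\infty$, which covers every fixed design rate in $(0,1)$, and let $\sigma\sqrt{2\ln k}\to u\in[0,1)$. For typical graphs and an admissible map that is continuous at $1-u$, we prove that $2\sigma^2k$ times the exponent tends to

$$
F_\mu(u)=\mu(1-u)\,\inf_{y>0}\frac{(1+y)^2-u^2}{\mu(y)}. \tag{1}
$$

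A zero denominator gives the value $+\infty$. The maximum of (1) over $\mu$ is $4(1-u)$. For $u>0$, the only truncation level that attains it is $W=1-u$, so a truncating receiver has to be tuned to the noise and to the code. Such tuning can be avoided. The fixed map

$$
\mu_\star(\lambda)=\operatorname{sgn}(\lambda)\sqrt{t\,e^{t}},\qquad t=\min(|\lambda|,1), \tag{2}
$$

attains the maximum for every $u\in[0,1)$. These are large-degree statements, and we make no optimality claim for a given small pair such as $(3,6)$.

To our knowledge, matching bounds on a positive LP exponent of these codes were not known for any map. Expansion arguments [4], [5] correct a constant fraction of bit flips, but do not reach the upper bound $1/k$ of Vontobel and Koetter [9]. Girth arguments [6]–[8] give good noise thresholds, with error bounds of the form $\exp(-n^c)$, $c<1$. Tolerance to mismatched LLRs is studied in [10], [11]. The saturation level is also a design parameter of hardware LP decoders [13].

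Section II recalls the criterion for LP success. Section III derives a limit on all magnitude-based preprocessing. Section IV states the main theorem and finds the best maps, and Section V contains the remaining proofs.

## II. LP Decoding

Write $N(\cdot)$ for neighborhoods in the Tanner graph, $\omega(S)=\sum_{i\in S}\omega_i$, and $x^\pm=\max(\pm x,0)$. The pseudo-codewords generate the *fundamental cone* $\mathcal K$, which consists of all $\omega\in\mathbb R_{\ge0}^n$ with

$$
\omega_i\le\omega\big(N(j)\setminus\{i\}\big)\quad\text{for every check } j \text{ and every } i\in N(j). \tag{3}
$$

As in [9], ties count as errors. When the zero codeword is sent, the decoder succeeds if and only if

$$
\langle\lambda',\omega\rangle>0\quad\text{for all }\omega\in\mathcal K\setminus\{0\}. \tag{4}
$$

Our converse applies to more than scalar maps. A *reweighting* is a rule

$$
\lambda_i'=\operatorname{sgn}(\lambda_i)\,w_i(|\lambda_1|,\dots,|\lambda_n|)
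$$

with measurable real functions $w_i$, which may depend on the graph and on $\sigma$. This includes all odd maps, position-dependent maps, and truncation levels chosen from the observed magnitudes. It excludes rules that inspect the signs, such as the two-pass decoder of [11].

Reweightings commute with sign changes. By the symmetry of the fundamental polytope [2], we may therefore assume that the zero codeword is sent. The $\lambda_i$ are then independent $\mathcal N(1,\sigma^2)$ variables.

Throughout, put

$$
\ell=n/k,\qquad \Lambda=1/(2\sigma^2).
$$

We take $n\to\infty$ first, and then

$$
k\to\infty,\qquad \sigma\sqrt{2\ln k}\to u\in[0,\infty). \tag{5}
$$

Thus $\Lambda\to\infty$ and $\ln k=(u^2+o(1))\Lambda$. The case $u=0$ allows arbitrarily high SNR. Terms written $o(1)$ refer to (5) and do not depend on $n$.

We use two standard tail estimates. For fixed $t\ge0$, the probability $\Pr(\lambda_i\le1-t)$ is at most $e^{-\Lambda t^2}$ and equals $e^{-\Lambda(t^2+o(1))}$. A binomial variable with mean $M$ is at least $t>0$ with probability at most $(eM/t)^t$.

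## III. Completion on the Weak Positions and Its Implications

Vontobel and Koetter [9] complete a set of errors to a pseudo-codeword by putting a small constant weight on every other position. We modify their construction so that it uses only positions received with low reliability. In this section the Tanner graph may be irregular. We assume only that it has between $1$ and $n$ checks, each of degree at least $k$.

**Definition 1.** For real $D\ge2$, a set $B$ of variable nodes is a *$D$-cover* if every check has at least $D$ neighbors in $B$.

**Proposition 1.** *Let $B$ be a $D$-cover and $S\subseteq B$. The vector $\omega^{S,B}$ that equals $D-1$ on $S$, $1$ on $B\setminus S$, and $0$ elsewhere belongs to $\mathcal K\setminus\{0\}$.*

*Proof.* Only $i\in B$ needs checking in (3). The left side is at most $D-1$. The right side has at least $D-1$ terms of size at least $1$. ∎

**Proposition 2.** *Let $0<\epsilon\le\frac12$. Let $B$ contain each variable node independently with probability $q$, where*

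$$
\epsilon^2qk\ge3\ln(8k). \tag{6}
$$

*Put $D=(1-\epsilon)qk$ and $\kappa=(1+\epsilon)/(1-\epsilon)$. With probability at least $e^{-\ell}$, the set $B$ is a $D$-cover and $|B|\le\kappa D\ell$.*

*Proof.* Condition (6) implies $D\ge2$. By the Chernoff bound, a given check has fewer than $D$ neighbors in $B$ with probability at most $e^{-\epsilon^2qk/2}\le1/(8k)$. Increasing events in a product space are positively correlated [15]. Hence $B$ is a $D$-cover with probability at least $(1-1/(8k))^n\ge e^{-\ell/4}$.

The size of $B$ exceeds $\kappa D\ell=(1+\epsilon)qn$ with probability at most $e^{-\epsilon^2qn/3}\le e^{-\ell}$. Finally, $e^{-\ell/4}-e^{-\ell}\ge e^{-\ell}$ because $\ell\ge1$. ∎

**Theorem 3.** *Let $a>0$, and suppose that $q=\Pr(|\lambda_i|\le a)$ satisfies (6) for some $\epsilon\in(0,\frac12]$. For every family of such graphs and every choice of reweightings,*

$$
k\overline E\le1+\kappa\ln\big(1+e^{4\Lambda a}\big). \tag{7}
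$$

*Consequently, in the limit (5),*

$$
\limsup\,2\sigma^2k\,\overline E\le4(1-u)^+. \tag{8}
$$

*Both bounds also hold if the receiver runs the LP decoder with $R$ different nonnegative reweightings, where $R/n\to0$, and an error is counted only when all $R$ runs fail.*

*Proof.* We treat both cases together, with $R=1$ in the first. Condition on the magnitudes, which fixes the weight vectors $w^{(1)},\dots,w^{(R)}$. Suppose that $B=\{i:|\lambda_i|\le a\}$ satisfies the conclusion of Proposition 2.

Consider the polytope of all $x\in[0,1]^B$ with

$$
\sum_{i\in B}x_i=\frac{|B|}{D},\qquad \sum_{i\in B}|w_i^{(r)}|\,x_i=\frac1D\sum_{i\in B}|w_i^{(r)}|\quad(1\le r\le R).
$$

It contains the constant vector $1/D$, so it has a vertex. A vertex has at most $R+1$ fractional coordinates. Its support $S$ therefore has size at most $\kappa\ell+R+1$, and carries at least a fraction $1/D$ of each sum $\sum_{B}|w_i^{(r)}|$.

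Given the magnitudes, the signs are independent. On $B$, each sign takes either value with probability at least $(1+e^{4\Lambda a})^{-1}$. Some sign pattern on $S$ makes the modified LLR equal to $-|w_i^{(r)}|$ for all $i\in S$ and all $r$. When that pattern occurs, every run has

$$
\langle\lambda',\omega^{S,B}\rangle\le\sum_{i\in B}|w^{(r)}_i|-D\sum_{i\in S}|w^{(r)}_i|\le0,
$$

and fails by (4). Thus $P(n)\ge e^{-\ell}(1+e^{4\Lambda a})^{-(\kappa\ell+R+1)}$, which gives (7).

Now fix $a>(1-u)^+$. If $a>1$, then $q\to1$. Otherwise $u>1-a\ge0$ and $q=k^{-(1-a)^2/u^2+o(1)}$. In both cases there is a $c>0$ such that

$$
k\Pr(|\lambda_i|\le a)\ge k^{c}\quad\text{for large }k. \tag{9}
$$

So (6) eventually holds for every fixed $\epsilon$. Divide (7) by $\Lambda$ and let $k\to\infty$. Then let $\epsilon\downarrow0$ and $a\downarrow(1-u)^+$. ∎

The last part of the theorem covers receivers that try several erasure patterns chosen by reliability, in the manner of generalized minimum distance decoding [14], provided the number of trials is sublinear.

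## IV. Thresholding and Companding

We return to $(d,k)$-regular graphs, with lengths that are multiples of $k$. The main theorem evaluates individual maps. It will follow that one run of the LP decoder meets the bound (8).

**Theorem 4.** *Let $d=d(k)<k$ satisfy $d/\ln k\to\infty$. For each large $k$ there is a class of $(d,k)$-regular Tanner graphs, called typical and defined without reference to $\mu$ or $\sigma$, with the following properties.*

1. *A uniformly random $(d,k)$-regular Tanner graph is typical with probability tending to $1$ as $n\to\infty$.*
2. *Take any family of typical graphs for each $k$. Suppose that (5) holds with $u<1$, and let $\mu$ be a fixed admissible map that is continuous at $1-u$. Then*
$$
\lim_{k\to\infty}2\sigma^2k\,\underline E_\mu=\lim_{k\to\infty}2\sigma^2k\,\overline E_\mu=F_\mu(u).
$$

*Proof.* See Section V. ∎

Formula (1) has a simple reading. The weakest neighbors of a typical check are received near $1-u$, and together such positions can outweigh a total negative input of about $\mu(1-u)\ell$. A position received at $-y$ contributes $\mu(y)$ to that total. After accounting for the choice of its location, it costs $\Lambda((1+y)^2-u^2)$ in log-probability. The dominant error event uses the $y$ with the lowest cost per unit contributed.

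**Corollary 5.** *Let $u\in[0,1)$ and $v=\sqrt{1-u^2}$. For the maps considered in [1], the limit in Theorem 4 is as follows.*

| Map | $F_\mu(u)$ |
|---|---|
| hard decision | $1-u^2$ |
| truncation, $0<W\le1-u$ | $(1+W)^2-u^2$ |
| truncation, $1-u\le W\le v$ | $(1-u)\big((1+W)^2-u^2\big)/W$ |
| truncation, $v\le W<\infty$ | $2(1-u)(1+v)$ |

*The level $W=1-u$ attains the bound $4(1-u)$. If $u>0$, no other fixed level does.*

*Proof.* For hard decisions, let $y\downarrow0$ in (1). For truncation, the quotient in (1) increases on $[W,\infty)$. On $(0,W]$ it equals $f(y)=y+2+v^2/y$. The function $f$ decreases strictly up to $v$ and increases afterwards, and $1-u\le v$. Hence
$$
F_\mu(u)=\min(W,1-u)\,f(\min(W,v)).
$$
The claims follow since $f(1-u)=4$, and $1-u<v$ when $u>0$. ∎

All finite levels $W\ge1$ thus have the same first-order exponent, although $W=\infty$ has exponent zero. These levels achieve a fraction $(1+v)/2$ of the optimum. As $u\uparrow1$, the fraction achieved by any fixed level tends to $\frac12$. A curved map avoids this loss.

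**Theorem 6.** *The map $\mu_\star$ of (2) satisfies $F_{\mu_\star}(u)=4(1-u)$ for every $u\in[0,1)$. Conversely, let $\mu$ be admissible, and suppose that $F_\mu(u)=4(1-u)$ for every $u\in(0,1)$ such that $\mu$ is continuous at $1-u$. Then $\mu$ is a positive multiple of $\mu_\star$ on $[-1,1]$.*

*Proof.* For $0<y<1$,

$$
\frac{\mathrm d}{\mathrm dy}\ln\frac{(1+y)^2-u^2}{\mu_\star(y)}
=\frac{2(1+y)}{(1+y)^2-u^2}-\frac{1+y}{2y}
=\frac{(1+y)\big(u^2-(1-y)^2\big)}{2y\big((1+y)^2-u^2\big)}.
$$

This is negative for $y<1-u$ and positive for $1-u<y<1$. The quotient also increases on $[1,\infty)$. The infimum in (1) is therefore attained at $y=1-u$, and $F_{\mu_\star}(u)=(2-u)^2-u^2=4(1-u)$.

For the converse, continuity points of $\mu$ are dense, so the hypothesis forces $\mu>0$ on $(0,\infty)$. For every continuity point $x=1-u\in(0,1)$ and every $y>0$, it also gives

$$
\frac{\mu(y)}{\mu(x)}\le\frac{(1+y)^2-(1-x)^2}{4x}=\Big(1+\frac{y-x}{2x}\Big)\Big(1+\frac{y-x}{2}\Big). \tag{10}
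$$

Letting $x\uparrow x_0$ and $y\downarrow x_0$ shows that $\mu$ has no jump at any $x_0\in(0,1]$. So (10) holds for all $x\in(0,1)$. Taking logarithms, and then exchanging $x$ and $y$, gives

$$
(y-x)\frac{1+y}{2y}\le\ln\mu(y)-\ln\mu(x)\le(y-x)\frac{1+x}{2x}\qquad(0<x,y<1).
$$

Hence $(\ln\mu)'(x)=\frac1{2x}+\frac12$ on $(0,1)$. Integration, continuity at $1$ and oddness finish the proof. ∎

We can also read off the cost of quantizing. Replacing $\sigma$ by $\sigma/(2-u)$ replaces $u$ by $u/(2-u)$. The hard-decision exponent then becomes asymptotic to

$$
\frac{(2-u)^2-u^2}{2\sigma^2k}=\frac{4(1-u)}{2\sigma^2k}.
$$

So hard decisions need $20\log_{10}(2-u)$ dB more power to match $\mu_\star$. At $u=0$ this is $6.02$ dB. For ML decoding of a fixed code with minimum distance $d_{\min}$, the corresponding high-SNR power ratio is $d_{\min}/\lceil d_{\min}/2\rceil$, which is at most $3.01$ dB.

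At a fixed rate, we can say how fast tuned truncation approaches the optimum.

**Theorem 7.** *Let $d/k$ tend to a constant in $(0,1)$, and suppose that (5) holds with $0<u<1$. Put*
$$
W=1-\sigma\sqrt{2\ln k},\qquad L=2W/\sigma^2=\Theta(\ln k).
$$
*On typical graphs, truncation at $W$ gives $k\underline E\ge L-O(1)$. On arbitrary $(d,k)$-regular graphs, every reweighting gives $k\overline E\le L+O(\ln\ln k)$.*

*Proof.* See Section V. ∎

Here $L$ is the truncation level measured in true LLR units. The best exponent is therefore that level divided by the check degree, up to a relative error $O(\ln\ln k/\ln k)$.

## V. Proofs of Theorems 4 and 7

The main step is a worst-case decoding guarantee with a sharp constant. It says that a moderate number of weak but correct inputs can be tolerated at almost no cost.

**Definition 2.** Let $h\ge2$ be an integer. A $(d,k)$-regular Tanner graph is *$h$-robust* if $\langle\gamma,\omega\rangle>0$ for every $\omega\in\mathcal K\setminus\{0\}$ and every $\gamma\in\mathbb R^n$ such that

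- **(i)** $\gamma_i\ge-h$ for all $i$;
- **(ii)** at most $h\ell$ entries of $\gamma$ are smaller than $1$;
- **(iii)** $\sum_i\gamma_i^-\le(1-1/h)\ell$.

The factor $1-1/h$ cannot be replaced by $1$. To see this, let $\gamma$ be $-1$ on a set $S$ of size $\ell$ and $+1$ elsewhere. Proposition 1, with $B$ the set of all variable nodes and $D=k$, gives a vector of cost zero.

**Theorem 8.** *There is an absolute constant $c_0$ such that, whenever $e^{c_0h}\ln k\le d<k$, a uniformly random $(d,k)$-regular Tanner graph is $h$-robust with probability tending to $1$ as $n\to\infty$.*

For the proof, set

$$
\eta=\frac1{4h^2},\quad C=(h+1)e^{2h},\quad \xi=\frac{\eta}{16C},\quad \alpha=\Big(\frac{\xi}{2e}\Big)^2,\quad \delta=\frac{\alpha\eta}{6C}.
$$

Choose $c_0$ so that $e^{c_0h}\ge200h^2/\delta^2$ for all $h\ge2$. We then have

$$
k>d\ge200\,h^2\delta^{-2}\ln k. \tag{11}
$$

Let $m=d\ell$ be the number of checks, and put $\varrho=(1-h/k)^{k-1}$. Since $k\ge2h$, we have $\varrho\ge e^{-2h}$.

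For sets $A\subseteq U$ of variable nodes, let $J_U(A)$ be the set of checks that have exactly one edge to $U$, with that edge ending in $A$. It is the disjoint union of the sets $J_U(\{i\})$ over $i\in A$. Write $\operatorname{edg}(X,J)$ for the number of edges between $X$ and $J$.

**Proposition 9.** *Under (11), a uniformly random $(d,k)$-regular Tanner graph has the following properties with probability tending to $1$ as $n\to\infty$.*

- **(G1)** *$|N(S)|\ge(1-\xi)d|S|$ for every set $S$ of at most $\alpha\ell$ variable nodes.*
- **(G2)** *$\big||J_U(A)|-\varrho d|A|\big|\le\delta m$ whenever $|U|=h\ell$ and $A\subseteq U$.*
- **(G3)** *For all such $U,A$ and every $X$ disjoint from $U$ with $|X|\le\ell$,*
$$
\operatorname{edg}(X,J_U(A))\le\frac{|X|}{\ell}\,|J_U(A)|+\delta m.
$$

*Proof.* Match the $dn$ variable sockets to the $km$ check sockets uniformly at random. For fixed degrees, the resulting graph is simple with probability bounded away from zero [17], and conditionally on this it is uniform. So it suffices to work in this model.

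*(G1).* Fix $S$ of size $s=x\ell$, with $0<x\le\alpha$, and reveal its $ds$ edges in turn. Each meets a previously reached check with conditional probability at most $dsk/(dn-ds)\le2x$. The probability of at least $\xi ds$ repetitions is therefore at most
$$
(2ex/\xi)^{\xi ds}\le x^{\xi ds/2}.
$$
There are at most $(ek/x)^s$ choices of $S$. By (11), $\xi d\ge8\ln k$, and so $ek\,\alpha^{\xi d/2-2}\le1$. The total failure probability is thus at most $\sum_{1\le s\le\alpha\ell}(s/\ell)^s$. Each term tends to zero and is at most $\alpha^s$, so the sum tends to zero.

*(G2).* Fix $U$ and $A$. A given edge at $A$ is the only edge from $U$ at its check with probability
$$
\prod_{t=1}^{k-1}\Big(1-\frac{d|U|-1}{dn-t}\Big),
$$
which tends to $\varrho$ as $n\to\infty$. Since $d|A|\le hm$, the mean of $|J_U(A)|$ is within $\delta m/2$ of $\varrho d|A|$ for large $n$, uniformly in $U$ and $A$.

The count is determined by the partners of the $hm$ sockets of $U$. Exchanging the partners of two sockets affects at most two checks, so it changes the count by at most $2$. The martingale that reveals these $hm$ partners therefore has increments bounded by $2$. By Azuma's inequality, (G2) fails for this pair with probability at most $2\exp(-\delta^2m/(32h))$.

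*(G3).* Fix $X$ as well, and condition on the edges at $U$. The $d|X|\le m$ sockets of $X$ sample without replacement from $d(k-h)\ell$ free check sockets. Exactly $(k-1)|J_U(A)|$ of these belong to $J_U(A)$. The conditional mean of the edge count is thus
$$
\frac{k-1}{k-h}\cdot\frac{|X|}{\ell}\,|J_U(A)|\le\frac{|X|}{\ell}\,|J_U(A)|+\frac{\delta m}2,
$$
because $(h-1)/(k-h)\le\delta/2$ by (11). Hoeffding's inequality for sampling without replacement [16] bounds the failure probability by $\exp(-\delta^2m/2)$.

There are at most $(ek)^{3h\ell}$ triples $(U,A,X)$. The probability that (G2) or (G3) fails for some triple is therefore at most
$$
3\exp\Big(\ell\Big[3h\ln(ek)-\frac{\delta^2d}{32h}\Big]\Big).
$$
The bracket is negative by (11). ∎

Next we show that a small set carries little of the mass of any pseudo-codeword. The argument is that of Berinde et al. [12] for null spaces of expanders, applied to (3). Related properties appear in [10], [11].

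**Proposition 10.** *If (G1) holds, then $\omega(X)\le4\xi\|\omega\|_1$ for all $\omega\in\mathcal K$ and all $X$ with $|X|\le\alpha\ell/2$.*

*Proof.* Let $t=|X|\ge1$. Order the variable nodes by decreasing $\omega_i$, and cut the list into blocks $Y_0,Y_1,\dots$ of size $t$, the last possibly shorter. It suffices to bound $\omega(Y_0)$. Give each edge $(i,j)$ the weight $\omega_i$, and call it *late* if $j$ has a neighbor that precedes $i$.

By (G1), the first $s\le t$ nodes have at most $\xi ds$ late edges. Summation by parts shows that the late edges at $Y_0$ have total weight $Z\le\xi d\,\omega(Y_0)$.

For $r\ge1$, the number of edges from $Y_r$ to $N(Y_0)$ is at most
$$
d|Y_0\cup Y_r|-|N(Y_0\cup Y_r)|\le2\xi dt.
$$
Each has weight at most $\omega(Y_{r-1})/t$. Summed over $r\ge1$, their weight is at most $2\xi d\|\omega\|_1$.

Apply (3) to the first neighbor of each check in $N(Y_0)$, and add the inequalities. This gives $d\,\omega(Y_0)-Z\le Z+2\xi d\|\omega\|_1$, and the claim follows. ∎

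We now build a dual witness in the style of [4], [5], allowing it to fail on a small set. The idea that such a defect can be absorbed appears in the "decoding with help" of Bazzi and Audah [10]. The sharp constant comes from (G3), which spreads the load of the witness evenly over almost all reliable positions.

*Proof of Theorem 8.* Assume (G1)–(G3), and let $\gamma$ satisfy (i)–(iii). Choose $U$ of size $h\ell$ containing every $i$ with $\gamma_i<1$, and write $J=J_U$. For $i\in U$ put $b_i=\gamma_i^-+2\eta$. Then

$$
\frac{b_i}{\varrho}\le\frac{h+1}{\varrho}\le C,\qquad \sum_{i\in U}b_i\le\Big(1-\frac1{2h}\Big)\ell\le(1-2\eta)\ell. \tag{12}
$$

Assign edge weights as follows.

- If $j\in J(\{i\})$ with $i\in U$, put $\tau_{ij}=-b_i/(\varrho d)$, and put $+b_i/(\varrho d)$ on the other edges of $j$.
- Put $0$ on all remaining edges.

Let $g_i=\sum_{j\in N(i)}\tau_{ij}$. By (3), $\langle g,\omega\rangle\ge0$ for all $\omega\in\mathcal K$. We have $g_i\le0$ on $U$ and $g_i\le C$ elsewhere, so $\gamma_i-g_i\ge-C$ for every $i$. Call $i$ *deficient* if $\gamma_i-g_i<\eta$. We count the deficient nodes in two groups.

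*1) The set $X_1$ of deficient nodes in $U$.* Here $\gamma_i\ge2\eta-b_i$ and $g_i=-b_i|J(\{i\})|/(\varrho d)$. Deficiency therefore implies
$$
|J(\{i\})|<\varrho d\,(1-\eta/b_i)\le\varrho d-\eta d/C.
$$
Summing over $X_1$ and applying (G2) gives $\eta d|X_1|/C\le\delta m$. Thus $|X_1|\le\alpha\ell/6$.

*2) The set $X_2$ of deficient nodes outside $U$.* Each such node has $g_i>1-\eta$. Take $X\subseteq X_2$ of size $\min(|X_2|,\ell)$, and put $A_t=\{i\in U:b_i>t\}$. By (G2) and (G3),
$$
\operatorname{edg}(X,J(A_t))\le\frac{|X|}{\ell}\,\varrho d\,|A_t|+2\delta m.
$$
Integrating over $t$ and using (12), we obtain
$$
(1-\eta)|X|\le\sum_{i\in X}g_i=\frac1{\varrho d}\int_0^{h+1}\operatorname{edg}(X,J(A_t))\,\mathrm dt\le(1-2\eta)|X|+2C\delta\ell.
$$
So $|X|\le2C\delta\ell/\eta=\alpha\ell/3$. This is less than $\ell$, and hence $X=X_2$.

There are thus at most $\alpha\ell/2$ deficient nodes. For nonzero $\omega\in\mathcal K$, Proposition 10 gives
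$$
\langle\gamma,\omega\rangle\ge\langle\gamma-g,\omega\rangle\ge\eta\|\omega\|_1-(C+\eta)\,\omega(X_1\cup X_2)\ge(\eta-8C\xi)\|\omega\|_1=\frac\eta2\|\omega\|_1>0.\qquad∎
$$

*Proof of Theorem 4.* Call a graph *typical* if it is $h$-robust for

$$
h=\big\lfloor c_0^{-1}\ln(d/\ln k)\big\rfloor. \tag{13}
$$

Then $h\to\infty$ with $k$, and part 1 is Theorem 8. For part 2, let $\nu$ be the infimum in (1). It is positive and finite because $u<1$ and $\mu$ is admissible.

*Lower bound on the exponent.* We may assume $\mu(1-u)>0$. Fix $\epsilon\in(0,1)$ and $a\in(0,1-u)$ with $\mu(a)>0$. Put $\gamma_i=\mu(\lambda_i)/\mu(a)$. Since $\mu$ is bounded, (i) always holds when $k$ is large. A decoding error then requires (ii) or (iii) to fail.

If $\gamma_i<1$ then $\lambda_i<a$. Hence (ii) fails with probability at most
$$
\Big(\frac{ek}{h}\,e^{-\Lambda(1-a)^2}\Big)^{h\ell}\le\exp\Big(-h\ell\Lambda\big[(1-a)^2-u^2-o(1)\big]\Big).
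$$
Since $1-a>u$ and $h\to\infty$, this is at most $e^{-\nu\mu(a)\Lambda\ell}$ for large $k$.

For (iii), let $t=(1-\epsilon)\nu\Lambda$. The definition of $\nu$ gives $t\mu(y)\le(1-\epsilon)\Lambda((1+y)^2-u^2)$ for all $y>0$. Therefore
$$
\mathbb E\,e^{t\mu(\lambda_i)^-}\le1+e^{-(1-\epsilon)u^2\Lambda}\int_0^\infty\frac{e^{-\epsilon\Lambda(1+y)^2}}{\sigma\sqrt{2\pi}}\,\mathrm dy
\le1+\epsilon^{-1/2}e^{-\Lambda(u^2+\epsilon(1-u^2))}.
$$
Because $\ln k=(u^2+o(1))\Lambda$, this is at most $1+1/k$ for large $k$. By independence and Markov's inequality, (iii) fails with probability at most
$$
\exp\big(\ell-t\mu(a)(1-1/h)\ell\big).
$$
The two estimates give $\liminf k\underline E_\mu/\Lambda\ge(1-\epsilon)\nu\mu(a)$. Letting $\epsilon\downarrow0$ and $a\uparrow1-u$ yields the lower bound $F_\mu(u)$.

*Upper bound on the exponent.* Fix $\epsilon\in(0,\frac12]$, $a>1-u$, and $y>0$ with $\mu(y)>0$. Define
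$$
S=\{i:\lambda_i\le-y\},\qquad B=\{i:\lambda_i\le a\},
$$
$$
p=\Pr(\lambda_i\le-y),\qquad q=\Pr(\lambda_i\le a\mid\lambda_i>-y).
$$
We have $kp=\exp(-\Lambda[(1+y)^2-u^2+o(1)])\to0$. Also $q\ge\Pr(|\lambda_i|\le a)-p$. By (9), condition (6) holds for large $k$, and $D=(1-\epsilon)qk\to\infty$.

The pair $(S,B)$ has the law of $(S,S\cup B')$, where $B'$ is independent of $S$ and contains each node independently with probability $q$. Put $\zeta=\kappa\mu(a)/\mu(y)+\epsilon$ and $s=\lceil\zeta\ell\rceil$. By Proposition 2 applied to $B'$, the event
$$
|S|=s,\qquad B\text{ is a }D\text{-cover},\qquad |B\setminus S|\le\kappa D\ell
$$
has probability at least
$$
e^{-\ell}\binom ns p^s(1-p)^{n-s}\ge e^{-\ell}\,(np/s)^s\,e^{-2pn}.
$$
On this event,
$$
\langle\lambda',\omega^{S,B}\rangle\le-(D-1)\zeta\ell\,\mu(y)+\kappa D\ell\,\mu(a).
$$
This is negative once $D$ is large, so decoding fails. It follows that
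$$
k\overline E_\mu\le1+\zeta\ln\frac{\zeta}{kp}+2kp=\zeta\Lambda\big[(1+y)^2-u^2+o(1)\big].
$$
Divide by $\Lambda$ and let $k\to\infty$. Then let $\epsilon\downarrow0$ and $a\downarrow1-u$, and take the infimum over $y$. This gives the upper bound $F_\mu(u)$. ∎

*Proof of Theorem 7.* Here $\Lambda$, $L=4\Lambda W$, and the value $h$ in (13) are all $\Theta(\ln k)$. Moreover $\Lambda(1-W)^2=\ln k$, so $\Pr(\lambda_i<W)\le1/k$.

Put $\gamma_i=\mu_{\mathrm T,W}(\lambda_i)/W$. Condition (i) always holds, and (ii) fails with probability at most $(e/h)^{h\ell}$. The density of $\lambda_i$ at $y$ is $e^{4\Lambda y}$ times its density at $-y$. Hence
$$
\mathbb E\,e^{L\gamma_i^-}\le1+\Pr(0<\lambda_i<W)+e^{4\Lambda W-\Lambda(1+W)^2}\le1+2/k.
$$
So (iii) fails with probability at most $\exp(2\ell-(1-1/h)L\ell)$, and
$$
k\underline E\ge\min\big\{h\ln(h/e),\ (1-1/h)L-2\big\}=L-O(1).
$$

For the converse, take $\epsilon=1/\ln k$, and define $a<1$ by $\Lambda(1-a)^2=\ln k-4\ln\ln k$. The Gaussian tail asymptotics give $k\Pr(|\lambda_i|\le a)=\Theta((\ln k)^{7/2})$, so (6) holds for large $k$. We also have $\kappa=1+O(1/\ln k)$ and $4\Lambda a=L+O(\ln\ln k)$. The bound now follows from (7). ∎
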